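# Samples, Time and Sensing Error in Self-triggered Pursuit of a Smooth Evader

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer in the plane must come within distance $\varepsilon$ of a slower evader whose position it can only sample. Known self-triggered policies take order $\log(1/\varepsilon)$ samples and, if these are exact, match the time-to-capture of continuous sensing. We determine how far this can be improved when the evader's path has a bounded $r$-th derivative, $r\ge2$, and capture may be late by $\eta$. For deterministic policies, a fixed speed ratio and small $\varepsilon$, we find the optimal number of samples up to an additive constant, uniformly in $\eta$. If $\eta=0$, smoothness does not save a single sample. If $\eta>0$ is fixed, the optimum has order $\log\log(1/\varepsilon)$. We also show that the largest tolerable sensing error has order $\min\{\sqrt{\varepsilon\eta},\,\varepsilon^{r/(2r-1)}\}$, and that errors below a constant fraction of it cost only boundedly many extra samples. The error threshold also holds with $r=1$, where only the evader's speed is bounded. In particular, no policy retains the classical time guarantee under any positive sensing error.

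## 1 Introduction

A pursuer with unit speed starts at distance $D$ from an evader whose speed is at most $\nu<1$. With continuous, exact sensing, it can come within distance $\varepsilon$ by the time
$$T^*=\frac{D-\varepsilon}{1-\nu},$$
and no earlier time can be guaranteed (Isaacs, 1965). A pursuer that pays for each observation would like to take few samples, accept inaccurate ones, and still finish close to $T^*$. This paper determines how far these three goals are compatible.

**Literature review:** Aleem, Nowzari and Pappas (2015a) gave a self-triggered policy that captures by time $T^*$ with $O(\log(D/\varepsilon))$ exact samples. Our starting point is their sequel (2015b). It proves capture under sensing errors up to a $\nu$-dependent multiple of $\varepsilon$, and shows that remembering earlier samples can lengthen the time between updates. It gives no lower bounds for other policies.

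Maity (2023) reduced the number of exact samples to $\log_{1/\nu}(D/\varepsilon)$, up to rounding, while keeping the deadline $T^*$. His pursuer walks to the last observed position, a rule that already appears in Yachyauskas (1968). Sparse observation schedules that preserve the value of a game were studied by Chernous'ko and Melikyan (1978). Rote (2003) and Klein and Suri (2013) bounded the ground that a tracker loses to imprecise measurements. We use their device of two mirror-image paths that the sensor cannot distinguish.

A second relevant area is root-finding with memory. Interpolation through the last $r$ points converges with the order $\lambda$ defined in Section 2, which is the golden ratio for the secant method (Traub, 1964). Limits on such orders are proved with perturbations that vanish at all earlier evaluation points (Brent, Winograd and Wolfe, 1973). We borrow both ideas. Pursuit adds two difficulties: a wrong prediction costs travel time, and capture can occur between samples.

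**Contribution:** We allow capture by time $T^*+\eta$ and consider evaders with a bounded $r$-th derivative. The case $r=1$ is the model of Aleem et al. and Maity, and $r=2$ is bounded acceleration. For deterministic policies and small $\varepsilon$, we prove the following.

1. For $r\ge2$ and every $\eta>0$, the optimal number of exact samples is given by the three-term formula (2), up to an additive constant (Theorem 5.4). Under bounded acceleration, a delay of $\eta=\varepsilon$ already removes asymptotically two thirds of Maity's samples. A fixed delay leaves only order $\log\log(1/\varepsilon)$ samples.
2. For $\eta=0$ and exact samples, the optimum is exactly $\lceil\log_{1/\nu}(D/\varepsilon)\rceil$ for every $r$ (Theorem 5.2). The new part is the lower bound for smooth evaders.
3. For every $r\ge1$, we find the largest tolerable error up to a constant factor (Theorems 4.1 and 4.3). For $r\ge2$ it can be much larger than $\varepsilon$, and the count (2) remains valid up to a constant fraction of it.

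The lower bounds allow adaptive sampling, unlimited memory and curved pursuer paths. The matching policies fix their sample times in advance.

**Organization:** Section 2 states the problem. Section 3 designs the policy, and Section 4 finds the allowable error. Section 5 proves the lower bounds on samples. Section 6 specializes the results to bounded acceleration. Three auxiliary lemmas are proved in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$ and $\log_b^+x=\log_b\max\{x,1\}$. For a function $g$, let $\|g\|_r=\max_{0\le j\le r}\sup_t\|g^{(j)}(t)\|$. Positive constants $c,C$ may change from line to line, while subscripted constants are fixed. All constants, and all thresholds implied by the word "small", depend only on the parameters $\nu,D,r,M$ of Section 2. We use the fact that the $\delta$-neighborhood of a plane curve of length $\Lambda$ has area at most $C\delta(\Lambda+\delta)$.

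## 2 Problem statement

Fix $\nu\in(0,1)$, $D>0$, $M>0$ and an integer $r\ge1$. The pursuer's path $p:[0,\infty)\to\mathbb R^2$ is $1$-Lipschitz, with $p(0)=(0,0)$. An evader path $e$ is *admissible* if it is $\nu$-Lipschitz, $e(0)=(D,0)$ and, when $r\ge2$, it is $C^r$ with $\|e^{(r)}\|\le M$. The *separation* is $\|e(t)-p(t)\|$. *Capture* occurs when the separation is at most $\varepsilon\in(0,D)$, whether or not a sample is being taken.

A sample at time $t_k$ returns an arbitrary point $\hat e_k$ with $\|\hat e_k-e(t_k)\|\le\gamma$. The first sample is at $t_0=0$ and is counted. After each sample, a *policy* uses all data so far to choose $t_{k+1}\in(t_k,\infty]$ and the pursuer's path up to that time. Policies are deterministic and know all parameters. A policy with budget $N$ takes at most $N$ samples. For convenience, we let it keep running after capture.

Given a *slack* $\eta\in[0,\infty]$, put $T=T^*+\eta$. A policy *succeeds* if it captures by time $T$ for all admissible paths and errors. For $\eta=\infty$, we require only capture at some finite time. Let $N(\varepsilon,\eta,\gamma)$ be the least budget of a successful policy, or $\infty$ if there is none.

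Straight flight, and the separation that classical pursuit achieves against it, are
$$e^*(t)=(D+\nu t,0),\qquad d(t)=D-(1-\nu)t .$$
Thus $d(T^*)=\varepsilon$ and $d(T)=\varepsilon-(1-\nu)\eta$.

Our answers involve two quantities. The first is
$$\Gamma(\varepsilon,\eta)=\min\{\sqrt{\varepsilon\eta},\ \varepsilon^{r/(2r-1)}\}.\tag{1}$$
For the second, let $r\ge2$, and let $\lambda,\mu>1$ solve
$$\lambda^r=1+\lambda+\dots+\lambda^{r-1},\qquad \mu^r=2(1+\mu+\dots+\mu^{r-1}).$$
For $0<\eta\le\frac12$, put $\ell=\eta^{1/(2r-1)}$ and
$$F(\varepsilon,\eta)=\underbrace{\log_{1/\nu}\frac1{\max\{\varepsilon,\ell\}}}_{F_1}+\underbrace{\log_\mu^+\log\frac{\ell}{\max\{\varepsilon,\eta\}}}_{F_2}+\underbrace{\log_\lambda^+\frac{\log\varepsilon}{\log\eta}}_{F_3}.\tag{2}$$
For $\eta>\frac12$, put $F(\varepsilon,\eta)=F(\varepsilon,\frac12)$. When $\eta$ is bounded below by a constant, $F=\log_\lambda\log(1/\varepsilon)+O(1)$.

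## 3 Design of the Sampling Law

The policy first chases the evader's last observed position. It then heads for an extrapolation of the final position $e(T)$. Both stages rely on the fact that a small aiming error costs only a second-order amount of distance.

**Lemma 3.1 (Aiming).** *Suppose the pursuer is within $R$ of a point $q$, and $\|z-q\|\le y$. It heads for $z$ at unit speed for a time $\tau$, waiting at $z$ if it arrives. Then its new position $p'$ satisfies*
$$\|p'-q\|^2\le(R-\tau)_+^2+y^2 .$$

*Proof.* This is clear if $p'=z$. Otherwise let $u$ be the direction of motion, so that $u\cdot(q-p')\le R-\tau$. The vectors $q-p'$ and $q-z$ have the same component orthogonal to $u$, which proves the claim when $u\cdot(q-p')\ge0$. In the remaining case $u\cdot(q-z)\le u\cdot(q-p')<0$, so $\|q-p'\|\le\|q-z\|\le y$. ∎

### 3.1 Chasing the Last Estimate

Write $d_k=d(t_k)$. As long as $d_k\ge\varepsilon/2$, the *chase* heads for $\hat e_k$ and samples next at
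$$t_{k+1}=t_k+d_k-\Delta_k,\qquad \Delta_k=\tfrac12\sqrt{\varepsilon d_k}.$$
Shortening the step by $\Delta_k$ makes the loss quadratic in $\gamma$.

**Lemma 3.2 (Chase).** *Let the evader be $\nu$-Lipschitz and let $d(t)\ge\varepsilon/2$. At time $t$, the chase has separation at most $d(t)+C\gamma^2/\varepsilon$ and has taken at most $\log_{1/\nu}(1/d(t))+C$ samples.*

*Proof.* We have $d_{k+1}=\nu d_k+(1-\nu)\Delta_k$ and $\Delta_k\le d_k/\sqrt2$. Hence $d_k$ decreases geometrically, and $\sum_k\sqrt{\varepsilon/d_k}\le C$ over the steps of the chase. It follows that
$$d_k=D\nu^k\prod_{j<k}\Big(1+\frac{(1-\nu)\Delta_j}{\nu d_j}\Big)\le C\nu^k,$$
which gives the count.

Suppose the separation at $t_k$ is at most $d_k+L_k$, with $L_k\ge0$ and $L_0=0$. For $0\le\tau\le d_k-\Delta_k$, Lemma 3.1 gives
$$\|p(t_k+\tau)-e(t_k)\|\le d_k+L_k-\tau+\frac{\gamma^2}{2\Delta_k}.$$
The evader moves at most $\nu\tau$. So the separation is at most $d(t_k+\tau)+L_{k+1}$, where $L_{k+1}=L_k+\gamma^2/\sqrt{\varepsilon d_k}$. These increments sum to at most $C\gamma^2/\varepsilon$. ∎

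### 3.2 Capture Time and Number of Samples

If the last $r$ samples were taken about $\sigma_j,\dots,\sigma_{j-r+1}$ before the deadline, they predict $e(T)$ to within about $P=\sigma_j\cdots\sigma_{j-r+1}$. The next sample must leave enough time $\sigma_{j+1}$ to correct this error, so we need $\sigma_{j+1}\gtrsim P$. The resulting detour, about $P^2/\sigma_{j+1}$, must also fit within the slack. The schedule (3) below meets these two requirements.

**Theorem 3.3 (Capture with Few Samples).** *There are $c_1,\eta_0>0$ with the following property. Let $\varepsilon$ be small, $0<\eta\le\eta_0$ and $\gamma^2\le c_1^2\,\varepsilon\min\{\varepsilon,\eta\}$. Then some policy with finitely many samples has separation at most $\varepsilon$ at a time $T_1\in[T^*,T]$. The sample times and $T_1$ are fixed in advance. If $r\ge2$, the policy takes at most $F(\varepsilon,\eta)+C$ samples.*

*Proof.* Put $B=\max\{2,16M,64M^2/(1-\nu)\}$. We choose a small constant $a>0$, and then small $c_1$ and $\eta_0$.

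If $r=1$ or $a\ell<2\varepsilon$, chase until $T_1=T^*+\min\{\eta,\varepsilon/2\}$. By Lemma 3.2, the separation is then at most $\varepsilon$. The count is at most $\log_{1/\nu}(1/\varepsilon)+C$, which for $r\ge2$ is at most $F_1+C$. From now on assume $r\ge2$ and $a\ell\ge2\varepsilon$. We also have $a\ell\ge2\eta$, since $\eta_0$ is small.

*Schedule.* Set $\sigma_j=2^{-j}a\ell$ for $1-r\le j\le0$. For $j\ge0$, set
$$P_j=\prod_{i=0}^{r-1}\sigma_{j-i},\qquad \sigma_{j+1}=B\max\{P_j,\ 2^jP_j^2/\eta\}.\tag{3}$$
Each term is at most half the previous one. Indeed, $\sigma_1\le Ca^r\ell\le\sigma_0/2$. For $j\ge1$, induction gives $P_j/P_{j-1}=\sigma_j/\sigma_{j-r}\le2^{-r}$, and hence
$$\sigma_{j+1}/\sigma_j\le\sigma_j/\sigma_{j-r}.\tag{4}$$

Let $J\ge1$ be the first index with $\sigma_J<2\varepsilon$, and reset $\sigma_J=\varepsilon$. Halving still holds, and $\sigma_J$ is at least half its value in (3). Put $s_j=T+\varepsilon-\sigma_j$, so that $s_J=T$.

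The pursuer chases until $s_0$. In addition, it samples at $s_{1-r},\dots,s_{J-1}$. On $[s_j,s_{j+1}]$, for $0\le j<J$, it heads for $z_j$, the value at $T$ of the polynomial of degree less than $r$ through the samples at $s_{j-r+1},\dots,s_j$.

*Capture.* We have
$$d(s_0)=\nu\varepsilon+(1-\nu)(\sigma_0-\eta)\ge\max\{\varepsilon,c\ell\}.$$
By Lemma 3.2, the chase takes at most $F_1+C$ samples. With $m_0=(1-\nu)\eta/2$, it ends with
$$\|p(s_0)-e(T)\|\le d(s_0)+C\gamma^2/\varepsilon+\nu(\sigma_0-\varepsilon)\le\sigma_0-m_0 .$$

The numbers $T-s_j=\sigma_j-\varepsilon$ also shrink by a factor of at least $2$ at each step. So the Lagrange weights defining $z_j$ are at most $2^{r-1}$ in modulus. The interpolation error formula now gives
$$\|z_j-e(T)\|\le y_j:=MP_j+C_0\gamma,\qquad C_0=r2^{r-1}.$$
By the choice of $B$ and $c_1$,
$$y_j\le\frac{\sigma_{j+1}}4,\qquad \sum_{j=0}^{J-1}\frac{2y_j^2}{\sigma_{j+1}}\le\frac{16M^2\eta}{B}+\frac{8C_0^2\gamma^2}{\varepsilon}\le m_0 .$$
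Thus the margins $m_{j+1}=m_j-2y_j^2/\sigma_{j+1}$ are nonnegative. We claim that
$$\|p(s_j)-e(T)\|\le\max\{\sigma_j-m_j,\ \sigma_j/2\}\qquad(0\le j\le J).\tag{5}$$

Assume (5) for some $j<J$. Since $s_{j+1}-s_j\ge\sigma_j/2$, Lemma 3.1 bounds the next distance by $(R^2+y_j^2)^{1/2}$, where $R=(\sigma_{j+1}-m_j)_+$. If $R\le\sigma_{j+1}/4$, this is at most $\sigma_{j+1}/2$. Otherwise it is at most $R+2y_j^2/\sigma_{j+1}=\sigma_{j+1}-m_{j+1}$. This proves (5), and $j=J$ gives separation at most $\varepsilon$ at $T_1=T$.

*Count.* It remains to show $J\le F_2+F_3+C$. We use the sequence (3) without the reset. Let $j_1\ge0$ be the first index with $\sigma_{j_1}\le B\max\{\varepsilon,\eta\}$.

If the first entry attains the maximum in (3), then $P_j\le\eta$ and $\sigma_{j+1}\le B\eta$. So for $0\le j<j_1-1$, the numbers $x_j=\log(\ell/\sigma_j)$ satisfy
$$x_{j+1}=2\sum_{i=0}^{r-1}x_{j-i}-j\log2-\log B .$$
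Their initial values are at least $\log(1/a)-r\log2$. For small $a$, Lemma A.1 gives $x_j\ge\mu^j$ for $0\le j<j_1$. Therefore $j_1\le F_2+1$.

By halving, there is $j_2\in[j_1,j_1+C]$ with $\sigma_{j_2-r+1}\le\max\{\varepsilon,\eta\}$. If $\varepsilon\ge\eta$, then $J\le j_2$. Otherwise, for $j\ge j_2$ we have $P_j\le\eta$, and so $\sigma_{j+1}\le B2^jP_j$. Lemma A.1 gives
$$\log(1/\sigma_{j_2+i})\ge\big(\log(1/\eta)-C(j_2+1)\big)\lambda^i\ge\tfrac12\lambda^i\log(1/\eta),$$
because $j_2\le C\log\log(1/\eta)$ and $\eta_0$ is small. Hence $J\le j_2+F_3+C$. ∎

**Remark 3.4 (If the Evader Is Not Smooth).** With exact samples, wrongly assuming smoothness costs only boundedly many samples. By (5), an admissible evader has separation at most $2\sigma_j$ at $s_j$. For $j=0$ this holds for every $\nu$-Lipschitz evader. If the test first fails at $s_{j+1}$, or if $s_{j+1}=T$ arrives without capture, restart with Maity's policy. The separation is then at most $4\sigma_j$.

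By (4), the ratios $\sigma_{j+1}/\sigma_j$ themselves at least halve at each step, so $\sigma_j\le C\nu^j\ell$. The modified policy therefore captures every $\nu$-Lipschitz evader by time $T^*+C\ell$, using at most $\log_{1/\nu}(D/\varepsilon)+C$ samples.

## 4 Allowable Sensing Error

Theorem 3.3 needs an error smaller than the capture radius. Against a smooth evader, the pursuer can accept a larger error and spend its slack on sweeping the uncertainty region.

**Theorem 4.1 (Tolerable Error).** *There is $c_2>0$ such that, for small $\varepsilon$, $\eta\in(0,\infty]$ and $\gamma\le c_2\Gamma(\varepsilon,\eta)$, the number $N(\varepsilon,\eta,\gamma)$ is finite. If $r\ge2$, it is at most $F(\varepsilon,\eta)+C$.*

*Proof.* Replacing $\eta>\eta_0$ by $\eta_0$ leaves $\Gamma$ unchanged for small $\varepsilon$, and changes $F$ by $O(1)$. So assume $\eta\le\eta_0$ and $c_2\le c_1$. Theorem 3.3 applies unless $r\ge2$ and $\gamma>c_1\varepsilon$. In that case put
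$$\varepsilon'=\gamma/c_1,\qquad w=K\gamma^2/\varepsilon,$$
where we choose $K$ large and then $c_2$ small. From $c_1\varepsilon<\gamma\le c_2\Gamma$ we obtain
$$\varepsilon<\varepsilon'\le\min\{\eta/2,\sqrt\varepsilon\},\qquad w\le\eta/2,\qquad w^r\le\gamma,\qquad \gamma/w\le1/(Kc_1).$$

Apply Theorem 3.3 with radius $\varepsilon'$ and slack $\eta/2$. It gives separation at most $\varepsilon'$ at a known time $T_1\le T^*+\eta/2$. It takes at most $F(\varepsilon',\eta/2)+C\le F(\varepsilon,\eta)+C$ samples.

Take $r$ more samples at the times $T_1-iw$, $0\le i<r$, and let $z(t)$ be their interpolating polynomial. Compare $e$ and $z$ with the Taylor polynomial of $e$ of degree $r-1$ at $T_1$, and rescale time by $w$. Since $w^r\le\gamma$, this gives
$$\|e-z\|\le R,\qquad\|\dot e-\dot z\|\le R/w\qquad\text{on }[T_1,T_1+w],$$
where $R=C\gamma\ge\varepsilon'$ and $C$ does not depend on $K$. Let $v=(1-\nu)/2$, and choose $K$ so that
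$$R/w\le v/24,\qquad 40R^2/(vw)\le\varepsilon .$$

Work in coordinates centered at $z(t)$. In these coordinates the evader stays in $[-R,R]^2$, and the pursuer can move at speed $v$ in any direction. The pursuer first goes to $(-R,-R)$, which takes time at most $4R/v\le w/6$. It then increases its second coordinate at rate $4R/w$, while its first coordinate oscillates between $-R$ and $R$ at speed $v/2$.

Within time $w/2$, the agents' second coordinates coincide. Within a further $8R/v\le w/3$, the pursuer completes a crossing, so their first coordinates coincide. At that moment their second coordinates differ by at most $(8R/v)(5R/w)\le\varepsilon$. Capture thus occurs by $T_1+w\le T$. ∎

For the converse, we bound how far apart two indistinguishable fleeing paths can end.

**Lemma 4.2 (Fork).** *Let a policy succeed with $\eta<\infty$, and let $0\le L\le D-\varepsilon$. Let $e_+,e_-$ be admissible paths whose first coordinates are at least $D+\nu t-L$ on $[0,T]$, and whose second coordinates at $T$ are $\pm y$. Suppose that, for some allowed errors, they induce the same pursuer path up to a time $\bar t\le\infty$. Then*
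$$y^2\le2(\eta+L)\max\Big\{T-\bar t+\varepsilon,\ \eta+\varepsilon+\frac L{1-\nu}\Big\}.$$

*Proof.* Let $t'=\min\{\bar t,\,T^*-L/(1-\nu)\}$. Then $\sigma=T+\varepsilon-t'$ is the maximum in the statement. Before $t'$, the separation is at least $d(t)-L>\varepsilon$. So each path is captured at some $t\in[t',T]$, and
$$\|e_\pm(T)-p(t')\|\le\nu(T-t)+\varepsilon+(t-t')\le\sigma .$$
Put $m=(1-\nu)\eta+L\le\sigma$. The first coordinate of $e_\pm(T)-p(t')$ is at least $D+\nu T-L-t'=\sigma-m$. For one sign, the second coordinate has modulus at least $|y|$. Hence $y^2\le\sigma^2-(\sigma-m)^2\le2m\sigma$. ∎

**Theorem 4.3 (Intolerable Error).** *Let $r\ge1$, $\eta\in[0,\infty]$, and let $\varepsilon$ be small. If some policy succeeds, with any number of samples, then $\gamma\le C\,\Gamma(\varepsilon,\eta)$.*

*Proof.* Assume $\gamma>0$. In each step we fix the sensor's reports, which fixes the pursuer's path $p$.

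*Step 1: $\gamma\le C\varepsilon^{r/(2r-1)}$.* Let the sensor always report $(D,0)$. With $c_3$ from Lemma B.2, put
$$w=K\varepsilon^{1/(2r-1)},\qquad A=\sqrt{\varepsilon w/c_3}.$$
Then $Aw^{-r}=c_3^{-1/2}K^{1/2-r}$, which is as small as we wish for a large constant $K$. For small $\varepsilon$, we have $A\le w\le\min\{1,D/8\}$.

Apply Lemma B.2 with $q=p-(D,0)$ and $S=\{0\}$. It gives an admissible path $(D,0)+g$ that is never captured and stays within $2A$ of the reports. Success therefore requires $\gamma<2A\le C\varepsilon^{r/(2r-1)}$.

It remains to prove $\gamma^2\le C\varepsilon\eta$ when $\eta\le\varepsilon^{1/(2r-1)}$. Now $\eta$ and $\gamma$ are both small. Let the sensor report $e^*(t)$ on $[0,T]$.

*Step 2: $\gamma^2\le C\varepsilon(\varepsilon+\eta)$.* Consider the paths $(D,0)+tv$, with $v$ in the disc of radius $\gamma/(2T)$ centered at $(\nu-\gamma/(2T),0)$. They are admissible and stay within $\gamma$ of the reports on $[0,T]$. So each must be captured during
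$$I=[T^*-\gamma/(1-\nu),\,T]\subset[D/2,\infty).$$
Capture at time $t$ places $v$ within $2\varepsilon/D$ of $(p(t)-(D,0))/t$. As $t$ ranges over $I$, this point traces a curve of length at most $C(\eta+\gamma)$. Comparing areas gives $\gamma^2\le C\varepsilon(\eta+\gamma+\varepsilon)$, and the claim follows. This finishes the proof when $\eta\ge\varepsilon$.

*Step 3: $\eta<\varepsilon$.* Step 2 gives $\gamma\le C\varepsilon$. Take the constant velocities $\nu(\cos\theta,\pm\sin\theta)$, with $\theta=\gamma/(\nu T)$. Both paths stay within $\gamma$ of the reports on $[0,T]$. Lemma 4.2 applies with $\bar t=T$, $y\ge\gamma/2$ and $L\le C\gamma^2\le\varepsilon$. It gives $\gamma^2\le C\varepsilon(\eta+\gamma^2)$. For small $\varepsilon$, this implies $\gamma^2\le C\varepsilon\eta$. ∎

**Remark 4.4 (The Original Model).** Let $r=1$ and let $\varepsilon$ be small. The tolerance of order $\varepsilon$ in Aleem et al. (2015b) is then optimal up to a constant factor. Their bound $T^*$ on the time-to-capture, proved for exact samples, cannot be extended to noisy samples by any policy. For $\gamma\le c_2\varepsilon$, the unavoidable delay has order exactly $\gamma^2/\varepsilon$.

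The deadline $T^*$ is also unattainable in their relative model, where the error is at most $\beta>0$ times the measured separation. Before capture, that model allows every error of size at most $\beta\varepsilon/(1+\beta)$.

## 5 Lower Bounds with Unlimited Memory

In this section the samples are exact. The bounds then hold for every $\gamma$, since zero error is always allowed.

### 5.1 The Cost of the Deadline

Suppose the pursuer runs well past the evader's last observed position without sampling. Then a slight turn by the evader increases the separation. A slight turn is available however smooth the evader must be.

**Lemma 5.1 (Overshoot).** *There is $c_4>0$, with $c_4^2\le(1-\nu)/2$, such that the following holds. Let a policy succeed with $\eta<\infty$, and let $t_k$ be its sample times against $e^*$. Let $0<h\le1$, $0<\theta\le c_4h^{r-1}$ and $\kappa=1-\cos\theta$. If a finite time $t'\in(t_k,t_{k+1}]$ satisfies*
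$$d(t')-\nu\kappa(t'-t_k)>\varepsilon,\tag{6}$$
*then $\nu d(t_k)-d(t')\le h+\eta/\kappa$.*

*Proof.* Choose $u=(\cos\theta,\pm\sin\theta)$ so that the second coordinates of $u$ and $p(t')$ have a nonpositive product. Let the evader follow $e^*$ until $t_k$, turn to the direction $u$ during $[t_k,t_k+h]$, and then go straight, always at speed $\nu$. For the heading, use a rescaled fixed smooth monotone step. When $r\ge2$, this gives $\|e^{(r)}\|\le C\theta h^{1-r}\le M$ for small $c_4$. The pursuer's path up to $t'$ is unchanged.

For $t\le t'$, the separation is at least $d(t)-\nu\kappa(t-t_k)_+$, which exceeds $\varepsilon$ by (6). So capture occurs at some $t\in(t',T]$. Put $b=t'-D-\nu t_k$. Then
$$u\cdot(e(t)-e(t_k))\ge\nu(t-t_k)-\nu h\kappa,\qquad u\cdot(p(t)-e(t_k))\le b\cos\theta+t-t'.$$
Subtracting gives
$$\varepsilon\ge d(t)+(b-\nu h)\kappa\ge\varepsilon-(1-\nu)\eta+(b-\nu h)\kappa .$$
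Hence $b\le h+\eta/\kappa$. Finally, $\nu d(t_k)-d(t')=(1-\nu)b$. ∎

**Theorem 5.2 (No Slack).** *For every $r\ge1$, $M>0$ and $0<\varepsilon<D$,*
$$N(\varepsilon,0,0)=\lceil\log_{1/\nu}(D/\varepsilon)\rceil .$$

*Proof.* The right side counts the integers $k\ge0$ with $D\nu^k>\varepsilon$. The upper bound is essentially Maity's. Run the chase with $\Delta_k=0$. Then $d_k=D\nu^k$, and Lemma 3.1 keeps the separation at most $d(t)$ until $T^*$. Only the samples with $d_k>\varepsilon$ are needed.

For the lower bound, run a successful policy against $e^*$ and write $d_k=d(t_k)$, with $d(\infty)=-\infty$. We show by induction that $d_k\ge D\nu^k$ whenever $D\nu^k>\varepsilon$, so that all these $t_k$ are finite. If this first fails at $k+1$, choose $t'$ with
$$\max\{d_{k+1},\varepsilon\}<d(t')<D\nu^{k+1}\le\nu d_k .$$
Take $h<\nu d_k-d(t')$, and take $\theta$ small enough for (6). This contradicts Lemma 5.1. ∎

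### 5.2 The Cost of Prediction

The next lemma uses no deadline. Its adversary first keeps the evader away at the sample times, and then removes all captures between them.

**Lemma 5.3 (Endgame).** *Let $r\ge2$, $\varepsilon<1$ and $0<\rho\le\frac12$. Suppose a policy with budget $N$ eventually captures every admissible path. Let a path $\bar e$ and a time $\tau_0\ge0$ satisfy:*

* *$\bar e+g$ is admissible for every smooth $g$ that vanishes on $[0,\tau_0]$ and has $\|g\|_r\le\rho$;*
* *against $\bar e$, the separation is at least $\rho$ on $[0,\tau_0]$, and $n_0$ samples are taken in that interval.*

*Then $N\ge n_0+\log_\lambda^+(\log\varepsilon/\log\rho)-C$.*

*Proof.* For a small constant $c_5$, define
$$\delta_j=\rho\quad(j\le0),\qquad \delta_{j+1}=c_5\,\rho\,2^{-j}\prod_{i=0}^{r-1}\delta_{j-i}\quad(j\ge0).$$
Then $\delta_{j+1}\le\delta_j/2$ for $j\ge0$. By Lemma A.1, $\log(1/\delta_j)\le C\lambda^j\log(1/\rho)$.

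We construct paths $e_0=\bar e,e_1,\dots$, all equal to $\bar e$ on $[0,\tau_0]$. Against $e_j$, the first $j$ samples after $\tau_0$ will be at $\tau_1,\dots,\tau_j$, and the separation at $\tau_i$ will be at least $\delta_i$ for $0\le i\le j$. Given $e_j$, let $\tau_{j+1}$ be the next sample time. If it is infinite, stop. Otherwise there are two cases.

If $\tau_{j+1}-\tau_i\le\delta_i/4$ for some $0\le i\le j$, keep $e_{j+1}=e_j$. The separation is $2$-Lipschitz, so at $\tau_{j+1}$ it is at least $\delta_i/2\ge\delta_{j+1}$.

If not, apply Lemma B.1 with nodes $\tau_0,\dots,\tau_j$, with $t=\tau_{j+1}$ and with $H=\rho/4$. The resulting $f$ vanishes on $[0,\tau_0]$ and at the nodes. It satisfies $\|f\|_r\le1$ and $f(\tau_{j+1})\ge c\prod_{i=0}^{r-1}\delta_{j-i}$. The two paths $e_j\pm\rho2^{-j-2}(0,f)$ induce the same pursuer path up to $\tau_{j+1}$. For at least one of them, the separation at $\tau_{j+1}$ is at least $\delta_{j+1}$. Call that path $e_{j+1}$.

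The construction stops at some $J\le n:=N-n_0$, with $\|e_J-\bar e\|_r\le\rho/2$. Let $p$ be the entire pursuer path against $e_J$, and put
$$q=p-e_J,\qquad S=[0,\tau_0]\cup\{\tau_1,\dots,\tau_J\},\qquad w=\delta_n/8,\qquad A=c\rho w^r,$$
with $c$ small. If $\varepsilon w\le c_3A^2$, Lemma B.2 gives $g$ vanishing on $S$, with $\|g\|_r\le\rho/2$ and $\|g-q\|>\varepsilon$ everywhere. Then $e_J+g$ is admissible, returns the same samples as $e_J$, and is never captured. This is impossible, so
$$\varepsilon>c_3A^2/w\ge c\,\delta_n^{2r+1}.$$
Hence $\log(1/\varepsilon)\le C\lambda^n\log(1/\rho)$, as required. ∎

### 5.3 The Full Trade-off

To force all three terms of (2) in one run, the evader first flees at full speed. Shortly before the deadline it slows down slightly. This gives away only $O(\eta)$ distance, and it leaves room for maneuvers that the samples do not reveal.

**Theorem 5.4 (Optimal Number of Samples).** *Let $r\ge2$, let $\varepsilon$ be small, and let $\eta\in(0,\infty]$ and $\gamma\le c_2\Gamma(\varepsilon,\eta)$. Then*
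$$|N(\varepsilon,\eta,\gamma)-F(\varepsilon,\eta)|\le C,$$
*where $C$ depends only on $\nu,D,r,M$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, fix a successful policy with budget $N$.

Apply Lemma 5.3 with $\bar e\equiv(D,0)$, $\tau_0=0$ and $\rho=\min\{\nu,M,D,\frac12\}$. It gives $N\ge\log_\lambda\log(1/\varepsilon)-C$. This settles all $\eta$ above any fixed threshold, so we may assume that $\eta$ is small.

*Step 1: the term $F_1$.* Run the policy against $e^*$. Put $d_k=d(t_k)$ and $\omega_1=\max\{\varepsilon,\ell\}$. In Lemma 5.1 take $h=\ell$ and $\theta=c_4\ell^{r-1}$. Then $\kappa\le(1-\nu)/4$ and $h+\eta/\kappa\le C_1\ell$. Let $K=\max\{6,4C_1\}/\nu$. We claim that
$$d_k\ge K\omega_1\quad\Longrightarrow\quad d_{k+1}\ge\nu d_k-2C_1\ell\ge\nu d_k/2 .$$
Otherwise some $t'\in(t_k,t_{k+1})$ has $d(t')=\nu d_k-2C_1\ell$. Since $t'-t_k\le d_k/(1-\nu)$, the left side of (6) is at least $\nu d_k/4>\varepsilon$. Lemma 5.1 then gives the contradiction $2C_1\ell\le C_1\ell$.

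Let $k_1\ge1$ be the first index with $d_{k_1}<K\omega_1$. The claim gives
$$d_{k_1}\ge3\omega_1,\qquad K\omega_1>d_{k_1}\ge D\nu^{k_1}-\frac{2C_1\ell}{1-\nu}.$$
So $t_{k_1}$ is finite and $k_1\ge F_1-C$. If $\varepsilon\ge\ell$, then $F_2=F_3=0$ and we are done. Assume $\varepsilon<\ell$. Then $2\ell\le T-t_{k_1}\le C\ell$.

*Step 2: the term $F_2$.* Let $\bar e$ follow $e^*$ until $t_{k_1}$, slow smoothly to speed $\nu-\ell^{2r-2}$ during $[t_{k_1},t_{k_1}+\ell]$, and then keep its velocity. We can arrange $\|\bar e^{(r)}\|\le C\ell^{r-1}\le M$. On $[0,T]$, this path trails $e^*$ by at most $L=C\ell^{2r-1}=C\eta$. From now on, $t_k$ denotes the sample times against $\bar e$. Those with $k\le k_1$ are unchanged.

Choose a constant $K'>1$ with $(1-\nu)(K'-1)\eta\ge L+\eta$, and put $\omega_2=K'\max\{\varepsilon,\eta\}$. Since $\eta$ is small, $K'\eta\le\ell$. If $\omega_2>\ell$, it follows that $\varepsilon>\eta$, so $F_2\le C$ and $F_3=0$, and we are done. Otherwise put
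$$\tau_0=T-\omega_2\ge t_{k_1}+\ell,$$
and let $k_2\ge k_1$ be the last index with $t_{k_2}\le\tau_0$.

Fix $k$ with $k_1\le k\le k_2$. Take $f$ from Lemma B.1, with nodes $t_0,\dots,t_k$, with $t=T$ and with $H=\ell$. Put
$$e_\pm=\bar e\pm c_6(0,f),\qquad c_6=\min\{M,\sqrt\nu\}.$$
On the support of $f$, the velocity of $\bar e$ is constant and
$$\|\dot e_\pm\|^2\le(\nu-\ell^{2r-2})^2+\nu\ell^{2r-2}\le\nu^2 .$$
Thus both paths are admissible. They induce the same pursuer path up to $t_{k+1}$, so Lemma 4.2 gives
$$\prod_{i=0}^{r-1}\min\{\ell,T-t_{k-i}\}^2\le C\eta\max\{T-t_{k+1},\omega_2\}.\tag{7}$$

Let $u_k$ be $T-t_k$ clipped to the interval $[\omega_2,\ell]$, and let $x_k=\log(\ell/u_k)$. Then $x_k=0$ for $k\le k_1$, and $x_{k_2+1}=\log(\ell/\omega_2)$. Since $\eta=\ell^{2r-1}$, inequality (7) implies
$$x_{k+1}\le2\sum_{i=0}^{r-1}x_{k-i}+C .$$
By Lemma A.1, $\log(\ell/\omega_2)\le C\mu^{k_2+1-k_1}$. Hence $k_2-k_1\ge F_2-C$.

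*Step 3: the term $F_3$.* If $\varepsilon\ge\eta$, then $F_3=0$. Otherwise apply Lemma 5.3 to $\bar e$ and $\tau_0$, with $\rho=\eta$. Its first hypothesis holds because $\eta\le\min\{M,\ell^{2r-2}\}$. Its second holds because, on $[0,\tau_0]$, the separation is at least
$$d(\tau_0)-L=\varepsilon+(1-\nu)(K'-1)\eta-L\ge\eta .$$
Therefore $N\ge k_2+1+F_3-C\ge F_1+F_2+F_3-C$. ∎

## 6 Example: Bounded Acceleration

For $r=2$ we have $\ell=\eta^{1/3}$, $\mu=1+\sqrt3$ and $\lambda=(1+\sqrt5)/2$. Table 1 evaluates (1) and (2) as $\varepsilon\to0$.

| Slack $\eta$ | Optimal number of samples | Order of tolerable error |
|---|---|---|
| $0$ | $\lceil\log_{1/\nu}(D/\varepsilon)\rceil$ | $0$ |
| $\varepsilon^3$ | $\log_{1/\nu}(1/\varepsilon)+O(1)$ | $\varepsilon^2$ |
| $\varepsilon^2$ | $\frac23\log_{1/\nu}(1/\varepsilon)+\log_\mu\log(1/\varepsilon)+O(1)$ | $\varepsilon^{3/2}$ |
| $\varepsilon$ | $\frac13\log_{1/\nu}(1/\varepsilon)+\log_\mu\log(1/\varepsilon)+O(1)$ | $\varepsilon$ |
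| $\varepsilon^{1/3}$ | $\frac19\log_{1/\nu}(1/\varepsilon)+\log_\mu\log(1/\varepsilon)+O(1)$ | $\varepsilon^{2/3}$ |
| fixed and positive, or $\infty$ | $\log_\lambda\log(1/\varepsilon)+O(1)$ | $\varepsilon^{2/3}$ |

*Table 1. The trade-off against an evader with bounded speed and acceleration.*

Here each extrapolation uses just two samples. By Theorem 5.4, longer memory and adaptive triggering together can save only boundedly many further samples in the worst case.

## 7 Conclusions

Against a smooth evader, the logarithmic sample count of self-triggered pursuit is the price of matching the classical capture time. Formula (2) gives the saving from every relaxation of that deadline, and formula (1) gives the sensing error that the relaxation permits. The results concern deterministic worst-case guarantees, and our policies need not decrease the separation monotonically. We have not tracked how the constants depend on $\nu$ and $M$. That dependence, and the expected number of samples for randomized policies, are left open.

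## Appendix A: Growth of the Recurrences

**Lemma A.1.** *Let $r\ge2$, let $(b,\zeta)$ be $(1,\lambda)$ or $(2,\mu)$, and let $E\ge0$. Suppose $x_{1-r},\dots,x_0$ lie in $[X_-,X_+]\subset[0,\infty)$, and let $n\ge0$.*

1. *If $x_{j+1}\le b\sum_{i=0}^{r-1}x_{j-i}+E(j+1)$ for $0\le j<n$, then $x_n\le C(X_++E)\zeta^n$.*
2. *If $x_{j+1}\ge b\sum_{i=0}^{r-1}x_{j-i}-E(j+1)$ for $0\le j<n$, then $x_n\ge(X_--CE)\zeta^n$.*

*Proof.* The weights $b\zeta^{-i-1}$, $0\le i<r$, sum to $1$. So each hypothesis compares $x_{j+1}\zeta^{-j-1}$ with a convex combination of the previous $r$ normalized terms, with error $E(j+1)\zeta^{-j-1}$. These errors sum to at most $CE$. The initial normalized terms lie in $[X_-,\zeta^rX_+]$, and both claims follow by induction. ∎

## Appendix B: Hidden Perturbations

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$.

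**Lemma B.1 (A Bump That Misses the Samples).** *Let $r\ge2$, $t_0<\dots<t_k<t$ and $0<H\le1$. Put $t_j=-\infty$ for $j<0$. There is a smooth real function $f$ that vanishes at $t_0,\dots,t_k$ and outside $(t-H,t+H)$, with*
$$|f^{(j)}|\le H^{r-j}\quad(0\le j\le r),\qquad f(t)\ge c\prod_{i=0}^{r-1}\min\{H,t-t_{k-i}\}.$$

*Proof.* Let $a_i=\min\{H,t-t_{k-i}\}$ and $h=a_{r-1}$. Define
$$f(s)=c\,h\,\psi\Big(\frac{s-t}h\Big)\prod_{i=0}^{r-2}(s-t+a_i).$$
Any node in $(t-h,t)$ equals $t-a_i$ for some $i\le r-2$, so it is a zero of the product. At the other nodes, the cutoff vanishes. Since every $a_i\le h$, rescaling gives $|f^{(j)}|\le h^{r-j}\le H^{r-j}$ for small $c$. Finally, $f(t)=c\prod_{i=0}^{r-1}a_i$. ∎

**Lemma B.2 (Avoiding a Known Path).** *There is $c_3\in(0,1]$ with the following property. Let $q:[0,\infty)\to\mathbb R^2$ be $2$-Lipschitz, and let $0<A\le w$ and $\varepsilon w\le c_3A^2$. Suppose $\|q\|\ge8w$ on a set $S$. Then there is a smooth $g$ that vanishes on $S$ and satisfies, at all times,*
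$$\|g\|\le2A,\qquad\|g^{(j)}\|\le CAw^{-j}\quad(1\le j\le r),\qquad\|g-q\|\ge2\varepsilon .$$

*Proof.* We use the local lemma of Erdős and Lovász (1975) in the following form. Suppose each of finitely many events has probability at most $1/(4\Delta)$, and each is independent of the family of all other events, excluding at most $\Delta$ of them. Then with positive probability none occurs.

The hypotheses imply $\varepsilon\le w$. Take independent points $\xi_0,\xi_1,\dots$, uniform in the disc of radius $A$ about the origin, and put
$$g(t)=\sum_{i\ge0}\xi_i\,\psi(t/w-i).$$
At most two terms are nonzero at any time. So the bounds on $g$ and its derivatives hold, even if some terms are deleted.

Let $\mathcal B_i$ be the event that $\|g-q\|<2\varepsilon$ somewhere on $I_i=\{t\ge0:|t/w-i|\le\frac12\}$. On $I_i$, the coefficient of $\xi_i$ is $1$. Given the other points, $\mathcal B_i$ therefore requires $\xi_i$ to lie within $2\varepsilon$ of a fixed curve of length at most $2w+CA\le Cw$. For small $c_3$,
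$$\Pr(\mathcal B_i)\le C\varepsilon w/A^2\le1/16 .$$

The event $\mathcal B_i$ depends only on $\xi_{i-1},\xi_i,\xi_{i+1}$, so the local lemma applies with $\Delta=4$. Every finite family of these events can thus be avoided. Their complements are closed subsets of a compact product of discs, so one choice of $(\xi_i)$ avoids them all.

Finally, delete each term whose support meets $S$. Then $g$ vanishes on $S$. Any time at which $g$ has changed lies within $2w$ of $S$. At such a time $\|q\|\ge4w$ and $\|g\|\le2w$, so $\|g-q\|\ge2w\ge2\varepsilon$. ∎
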